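\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\sphere}{\mathbb{S}^{d-1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\proj}{\mathsf{P}^\perp}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\Lini}{L_{\mathrm{ini}}}
\newcommand{\Lend}{L_{\mathrm{end}}}

\title{Stray tokens in the self-attention model:\\ from metastability to arbitrary motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

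\begin{document}
\maketitle

\begin{abstract}
In the self-attention model on the sphere, well-separated clusters of tokens persist for a time exponential in the inverse temperature $\beta$, provided that every token belongs to a cluster. We determine what can happen when a fraction $\eta$ of the tokens does not. For $\eta\geq e^{-c\beta}$ there is a sharp threshold at time $\eta^{-2}$. Before it, the clusters stay in place wherever the stray tokens are. Shortly after it, in dimension $d\geq3$, suitably placed stray tokens drive the clusters along any prescribed continuous paths which start in general position and are never contained in a hemisphere. The weights of the model are the identity and no control acts after time zero. It follows that every continuous curve of probability measures on the sphere is approximated, in time polynomial in $\beta$, by a solution of the model. We also obtain negative answers to two questions of Geshkovski, Koubbi, Polyanskiy and Rigollet: exponentially long metastability follows neither from concentration of most of the mass nor from an intermediate level of the energy.

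\medskip
\noindent\textbf{\textsc{ams} classification.}\quad 37D10, 68T07, 82C22, 93B05.
\end{abstract}

\tableofcontents

\section{Introduction}

A Transformer \cite{V17} carries $n$ vectors, the \emph{tokens}, through a stack of layers, and couples them at each layer by self-attention. Treating depth as time and setting all weight matrices to the identity leads to the particle system \cite{SABP22,GLPR25}
\begin{equation}\label{SA}\tag{SA}
\dot x_i=\proj_{x_i}\sum_{j=1}^n\frac{e^{\beta\langle x_i,x_j\rangle}}{\sum_{l=1}^n e^{\beta\langle x_i,x_l\rangle}}\,x_j
\end{equation}
on $\sphere$, where $\proj_x=I_d-xx^\top$, and to its unnormalized version
\begin{equation}\label{USA}\tag{USA}
\dot x_i=\frac1n\,\proj_{x_i}\sum_{j=1}^n e^{\beta(\langle x_i,x_j\rangle-1)}x_j .
\end{equation}
Both systems increase the energy
\[
\mathsf E_\beta=\frac{1}{2\beta n^2}\sum_{i,j=1}^n e^{\beta(\langle x_i,x_j\rangle-1)},
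\]
and almost every solution converges to a single cluster \cite{MTG18,CRMB24,GLPR25,PRY25}. For large $\beta$, however, what one observes is several clusters which hardly move. Geshkovski, Koubbi, Polyanskiy and Rigollet \cite{GKPR24} proved this \emph{dynamic metastability}: tokens that start in small, well-separated spherical caps gather into tight clusters, and these last for a time exponential in $\beta$.

Their theorem requires every token to lie in one of the caps. This is a strong demand when $n$ is large, and they ask what can replace it. Is it enough that most of the mass lies in the caps \cite[Remark 5.4]{GKPR24}? Is it enough that the energy lies in a suitable window \cite[Problem 1]{GKPR24}? The goal of this paper is to find out how much the remaining tokens can do. We show that a fraction $\eta$ of them can do almost nothing until time $\eta^{-2}$, and almost anything afterwards.

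\subsection{Main results}

We write $\dist$ for the geodesic distance and $|\mu|$ for the mass of a nonnegative measure $\mu$. Set $K(x,y)=e^{\beta(\langle x,y\rangle-1)}$ and
\[
Z[\mu](x)=\int K(x,y)\,\mu(\mathrm dy),\qquad
F[\mu](x)=\int K(x,y)\,\proj_xy\,\mu(\mathrm dy).
\]
We treat both models at once by letting $\iota=1$ for \eqref{SA} and $\iota=0$ for \eqref{USA}. The empirical measure of the tokens then solves
\begin{equation}\label{eq:mf}
\partial_t\mu+\operatorname{div}(v[\mu]\mu)=0,\qquad v[\mu]=\frac{F[\mu]}{Z[\mu]^\iota}.
\end{equation}
This equation is well posed for any initial probability measure \cite{GLPR25}. Its solution is transported by the curves $\dot x=v[\mu(t)](x)$, which we still call tokens. All our results hold for both values of $\iota$.

\begin{definition}[Contaminated states]\label{def:state}
A probability measure $\mu_0$ on $\sphere$ is an \emph{$(m,D,\eta)$-state} if $\mu_0=\nu_1+\dots+\nu_k+\rho$ for nonnegative measures such that
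\begin{enumerate}
\item each \emph{cluster} $\nu_q$ has mass at least $m$ and support of diameter at most $\frac1{2\sqrt\beta}$, and these supports are at mutual distance at least $D$;
\item the \emph{stray part} $\rho$ has mass at most $\eta$.
\end{enumerate}
\end{definition}

Nothing is assumed about the location of $\rho$.

\begin{theorem}[Before the threshold]\label{thm:frozen}
Given $m,D>0$, there exist $c,C>0$ such that the following holds for all $d\geq2$, $\beta\geq C$ and $0<\eta\leq c$. If $\mu(0)$ is an $(m,D,\eta)$-state and $t\leq c/(\eta^2+e^{-c\beta})$, then at time $t$ every cluster has diameter at most $e^{-mt/4}$, the clusters are at mutual distance at least $D/2$, and each of their tokens satisfies
\[
\dist(x(t),x(0))\leq C\Big(\frac1{\sqrt\beta}+\eta\log\frac1\eta+(\eta^2+e^{-c\beta})\,t\Big).
\]
\end{theorem}

To describe what comes next, let
\[
\Omega=\big\{\xi\in(\sphere)^k:\ \xi_1,\dots,\xi_k\text{ are not contained in a closed hemisphere}\big\}.
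\]
We say that $\xi$ is in \emph{general position} if any three of its points are linearly independent. The following is our main result.

\begin{theorem}[Beyond the threshold]\label{thm:main}
Suppose $d\geq3$. Let $m_1,\dots,m_k>0$ sum to $1$, let $\gamma:[0,1]\to\Omega$ be any continuous path with $\gamma(0)$ in general position, and let $\varepsilon>0$. There exist $c,C>0$ such that, whenever
\begin{equation}\label{eq:range}
\beta\geq C,\qquad e^{-c\beta}\leq\eta\leq1,\qquad C\sqrt{\log\beta\,\log(\beta/\eta)}\leq\Lambda\leq c\beta,\qquad n\geq\frac{e^\Lambda}{\eta},
\end{equation}
there is a solution of \eqref{SA}, respectively \eqref{USA}, with the following properties.
\begin{enumerate}
\item For each $q$, at least $(1-\eta)m_qn$ tokens start exactly at $\gamma_q(0)$.
\item Their common position $z_q(t)$ satisfies
\begin{align*}
\dist\big(z_q(t),\gamma_q(0)\big)&\leq\varepsilon&&\text{for all }t\in[0,\eta^{-2}],\\
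\dist\big(z_q(\eta^{-2}e^{\Lambda s}),\gamma_q(s)\big)&\leq\varepsilon&&\text{for all }s\in[0,1].
\end{align*}
\item At time $\eta^{-2}e^\Lambda$ the points $z_q$ are at mutual distance at least $c$, and each of the $n$ tokens is within $e^{-\beta}$ of one of them.
\end{enumerate}
\end{theorem}

Thus the clusters can be made to move apart, to exchange places, or to go around the sphere any number of times, although all interactions are attractive. The stray tokens are used up in the process, and what remains is a new, uncontaminated metastable state. If $\eta$ is a constant or a negative power of $\beta$, one can take $\Lambda=O(\log\beta)$, so that the time and the number of tokens are both polynomial in $\beta$.

We single out two consequences. For the first, fix masses $m_q>0$ summing to $1$ and $k\geq2$ points $\xi_q$ whose smallest mutual distance $D$ lies in $(0,\pi)$. Fix $\varepsilon\in(0,D/2)$. Let $T_*(\beta,\eta)$ be the infimum, over all probability measures $\mu(0)\geq(1-\eta)\sum_qm_q\delta_{\xi_q}$, of the first time at which two of these $k$ clusters are within distance $\varepsilon$.

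\begin{corollary}[Lifetime]\label{cor:life}
Suppose $d\geq2$. There exist $c,C>0$ such that for $\beta\geq C$ and $e^{-c\beta}\leq\eta\leq c$,
\[
c\,\eta^{-2}\leq T_*(\beta,\eta)\leq\eta^{-2}\exp\Big(C\sqrt{\log\beta\,\log(\beta/\eta)}\Big).
\]
\end{corollary}

The second involves no geometric hypothesis. We denote by $W_1$ the Wasserstein distance.

\begin{corollary}[Every curve of measures occurs]\label{cor:curves}
Suppose $d\geq3$. Let $\bar\mu:[0,1]\to\mathscr P(\sphere)$ be any weakly continuous curve and let $\varepsilon>0$. There exists $A>0$ such that for all large $\beta$ and all $n\geq\beta^{2A}$, the empirical measure of some solution of \eqref{SA}, respectively \eqref{USA}, satisfies
\[
\sup_{s\in[0,1]}W_1\big(\mu(\beta^{As}-1),\bar\mu(s)\big)<\varepsilon .
\]
The same holds for some solution of \eqref{eq:mf} with a smooth positive initial density.
\end{corollary}

For instance, a solution may start close to a Dirac mass and later be close to the uniform measure.

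\begin{remark}[The threshold is sharp]
Suppose $\log\beta\ll\log(1/\eta)\ll\beta$, and use the clock $t=\eta^{-s}$, $s\in[0,S]$, with $S>2$. By Theorem~\ref{thm:frozen}, and by Theorem~\ref{thm:main} with $\Lambda=(S-2)\log(1/\eta)$, a continuous path in $\Omega$ which starts in general position is a uniform limit of cluster trajectories with stray mass at most $\eta$ if and only if it is constant on $[0,2]$.
\end{remark}

\begin{remark}[Worst case]
For fixed parameters, the motions we construct persist on an open set of initial conditions. They rely on an unstable mechanism, however, and we make no claim that they are likely under random initialization. They determine which guarantees hold for all inputs.
\end{remark}

\subsection{Discussion and outline}

\subsubsection{The exponent two (\S\ref{sec:frozen})}
A stray mass $\eta$ can exert a force proportional to $\eta$ on a cluster, which suggests a lifetime $\eta^{-1}$. But a stray token that pulls on a cluster is pulled in return. Unless it falls in, it must be held back by the other stray tokens, and their field is only of order $\eta$. A lasting force is therefore at most of order $\eta^2$.

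\subsubsection{Ropes (\S\ref{sec:pulls}--\S\ref{sec:main})}
A lasting force is produced by a \emph{rope}: a chain of light groups of tokens, the \emph{beads}, along the arc between two clusters. Each bead is balanced between its neighbors, so that tension is transmitted from one cluster to the other. In \S\ref{sec:pulls} we show that any path in $\Omega$ can be followed by shortening one such arc at a time.

Realizing these motions raises three difficulties. First, a rope is unstable along its length, and it has to survive for far longer than the time scale of this instability. We therefore construct its longitudinal motion backward in time (\S\ref{sec:chain}), and control its transverse motion forward in time. Second, all ropes are present from time zero, and they may cross. We make each rope much lighter than the one before, and show that a waiting rope is harmless wherever it is. Third, a used rope would destroy the lighter ones. We arrange that it be reeled in, bead by bead, by one of the two clusters. A fixed point argument (\S\ref{sec:main}) joins these requirements into one solution.

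\subsubsection{On the initial configuration (\S\ref{sec:init})}
In \S\ref{sec:init} we prove the two corollaries and return to the questions of \cite{GKPR24} on sub-Gaussian mixtures and on energy levels.

\subsection{Related work}

\paragraph{Self-attention dynamics}
We refer to \cite{GLPR25,Rig25} for surveys. The closest result is that of \cite{GKPR24}, which belongs to the theory of slow motion of gradient flows \cite{CP89,OR07}. A version with auxiliary variables, again for tokens confined to caps, appears in \cite{IKIH26}. The preprint \cite{Pin26} computes the lifetime of two clusters and studies the effect of a pinned token. Bruno, Pasqualotto and Agazzi describe the formation of clusters from nearly uniform data \cite{BPA24}. They also identify the backward heat equation as the formal limit on times of order $\beta$, and describe the first merger of separated clusters \cite{BPA25}. Corollary~\ref{cor:curves} shows that over general polynomial times the weak limit of the initial data does not determine the evolution at all.

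\paragraph{Control of Transformers}
Tokens and measures can be steered by time-dependent weights or added controls \cite{GRR24,AL24,HEHC26}. Prefixes give universal approximation for specially constructed weights \cite{PTB24}. In Theorem~\ref{thm:main} the weights are the identity at all times, and the added tokens obey the same equation as the others.

\paragraph{Bounded confidence}
In the Hegselmann--Krause model, a light agent between two clusters can draw them together \cite{BHT09}. Wedin and Hegarty \cite{WH15} join two heavy clusters by a chain of agents to obtain a lower bound on the freezing time. Their dumbbell is a precursor of a single rope.

\paragraph{Methods}
Building unstable solutions backward in time is a classical device, see for instance \cite{Mer90}, and prescribing stable and unstable coordinates at opposite ends of a time interval goes back to Lyapunov and Perron. The bracket computation in \S\ref{sec:pulls} is a spherical form of the ``falling cat'' phenomenon for systems with zero angular momentum \cite{Gui84,Mon02}. Our transverse estimate builds on the cone argument of \cite[Lemma 6.4]{GLPR25} and \cite[Remark 2.3]{GKPR24}.

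\section{Before the threshold}\label{sec:frozen}

For $r\in[0,\pi]$ we write
\[
K(r)=e^{\beta(\cos r-1)},\qquad f(r)=K(r)\sin r,
\]
so that $|K(x,y)\proj_xy|=f(\dist(x,y))\leq1$. The map $y\mapsto K(x,y)\proj_xy$ is $2$-Lipschitz on the sphere, because its differential has norm at most $K(r)(\beta\sin^2r+1)\leq2$. Note also that $Z[\mu]\leq1$ for a probability measure.

In the next two lemmas, a solution of \eqref{eq:mf} on $[t_0,t_1]$ is split as $\mu=\nu+\rho+\omega$. Each part is transported by the flow, and, with $\Delta(t)=\diam\supp\nu(t)$,
\begin{equation}\label{eq:split}
|\nu|\geq m,\qquad|\rho|\leq\frac m{16},\qquad\Delta(t_0)\leq\frac1{2\sqrt\beta},\qquad\dist(\supp\nu(t),\supp\omega(t))\geq D .
\end{equation}
Constants depend only on $m$ and $D$, and $\beta$ is large in terms of these.

\begin{lemma}[Contraction]\label{lem:contract}
Under \eqref{eq:split}, $\Delta(t)\leq e^{-m(t-t_0)/4}\Delta(t_0)$ on $[t_0,t_1]$.
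\end{lemma}

The proof is in Appendix~\ref{app:contract}. A token $x$ of $\nu$ consequently has $Z[\mu](x)\geq m/2$, and
\begin{equation}\label{eq:speed}
|\dot x|\leq C\big(\Delta(t)+|F[\rho](x)|+e^{-c\beta}\big).
\end{equation}

\begin{lemma}[Impulse]\label{lem:impulse}
Assume \eqref{eq:split} and $\max\{|\rho|,\Delta(t_0)\}\leq\eta\leq1$. Let $x$ be a token of $\nu$ and $y$ any token. Then
\begin{align}
\int_{t_0}^{t_1}f(\dist(x,y))\diff t&\leq C\big(1+(\eta+e^{-c\beta})(t_1-t_0)\big),\label{eq:impulse}\\
\int_{t_0}^{t_1}|\dot x|\diff t&\leq C\big(\eta+(\eta^2+e^{-c\beta})(t_1-t_0)\big).\label{eq:length}
\end{align}
\end{lemma}

\begin{proof}
Let $r=\dist(x,y)$. For a suitable $b=C(\eta+e^{-c\beta})$ we have $|\dot x|\leq b$ and, whenever $r\leq D/2$,
\[
\big|F[\mu](y)-|\nu|K(y,x)\proj_yx\big|\leq b .
\]
Let $S=\{r\in(0,D/2):mf(r)>4b\}$. If $r(t)\in S$, then
\[
\dot r\leq-Z[\mu](y)^{-\iota}\big(mf(r)-b\big)+b\leq-\frac m2f(r).
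\]
By a change of variables, $|\int\mathbf 1_S(r)\dot r\diff t|\leq D/2$. The times with $r(t)\in S$ thus contribute at most $D/m$ to \eqref{eq:impulse}. At all other times $f(r)\leq4b/m+K(D/2)$. This proves \eqref{eq:impulse}. Integrating it over the tokens $y$ of $\rho$, and using \eqref{eq:speed} and Lemma~\ref{lem:contract}, gives \eqref{eq:length}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
Until some token of some cluster has moved by $D/4$, every cluster satisfies \eqref{eq:split} with $D/2$ in place of $D$. Lemma~\ref{lem:contract} bounds the diameters. Up to time $t_0=\frac4m\log\frac1\eta$ we use \eqref{eq:speed} with $|F[\rho]|\leq\eta$. Afterwards the diameters are at most $\eta$ and we use \eqref{eq:length}. This gives the stated bound on the displacement. For $\beta$ large and $c$ small, the bound stays below $D/4$ on the whole time interval in the statement.
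\end{proof}

\section{Pulling clusters in pairs}\label{sec:pulls}

Fix masses $m_1,\dots,m_k$ and set $w_q=m_q^{1+\iota}$. For $i\neq j$, let $V_{ij}=V_{ji}$ be the vector field on $(\sphere)^k$ whose only nonzero components are
\[
(V_{ij})_i=\frac{\proj_{\xi_i}\xi_j}{w_i},\qquad(V_{ij})_j=\frac{\proj_{\xi_j}\xi_i}{w_j}.
\]
Its flow moves $\xi_i$ and $\xi_j$ toward each other along their arc. If $\theta_i,\theta_j$ are their angles along this arc, then $w_i\theta_i+w_j\theta_j$ is conserved.

\begin{definition}[Schedules]
A \emph{pull} is a forward trajectory of some $V_{ij}$, of positive finite duration, at whose start the $k$ points are distinct, $\xi_i\neq-\xi_j$, and the shortest arc from $\xi_i$ to $\xi_j$ contains no other point. A \emph{schedule} is a sequence of $M$ pulls, the $\ell$-th of which leads from a configuration $\xi^{\ell-1}$ to a configuration $\xi^\ell$.
\end{definition}

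\begin{proposition}\label{prop:schedule}
Let $d$, $\gamma$ and $\varepsilon$ be as in Theorem~\ref{thm:main}. There is a schedule with $\xi^0=\gamma(0)$ whose $\ell$-th pull stays within $\varepsilon$ of $\gamma(s)$ whenever $|s-\ell/M|\leq2/M$.
\end{proposition}

\begin{proof}
A configuration $\xi$ belongs to the open set $\Omega$ if and only if its points span $\reals^d$ and $\sum_q\lambda_q\xi_q=0$ for some $\lambda_q>0$.

\subsubsection*{Step 1. Brackets}
Let $\xi\in\Omega$, and give the tangent space the scalar product $\sum_qw_q\langle u_q,u'_q\rangle$. A tangent vector $u$ is orthogonal to all $V_{ij}$ exactly when $\langle u_i,\xi_j\rangle+\langle u_j,\xi_i\rangle=0$ for all $i,j$. Since the $\xi_q$ span $\reals^d$, every linear relation among them is then satisfied by the $u_q$. The condition therefore says that $u_q=A\xi_q$ for a skew-symmetric matrix $A$. Hence the $V_{ij}$ span the kernel of the $\bigwedge^2\reals^d$-valued form
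\[
\alpha=\sum_qw_q\,\xi_q\wedge\mathrm d\xi_q .
\]
For distinct $i,j,l$ we get
\[
\alpha([V_{ij},V_{il}])=-\mathrm d\alpha(V_{ij},V_{il})=-\frac2{w_i}\,\proj_{\xi_i}\xi_j\wedge\proj_{\xi_i}\xi_l .
\]
As $j$ and $l$ vary, these bivectors span $\bigwedge^2\xi_i^\perp$. A bivector $B$ orthogonal to this space satisfies $\xi_i\wedge B=0$. If this holds for all $i$, then $x\wedge B=0$ for all $x\in\reals^d$, which forces $B=0$ because $d\geq3$. So the $V_{ij}$ and their brackets span the tangent space at every point of $\Omega$.

\subsubsection*{Step 2. Forward time suffices}
Let $O\subset\Omega$ be open and connected, and let $\xi,\xi'\in O$. By Step 1 and the Chow--Rashevskii theorem \cite[Chapter 2]{Mon02}, $\xi$ is joined to $\xi'$ inside $O$ by finitely many arcs of the fields $\pm V_{ij}$. Along this curve the coefficients $\lambda_q>0$ can be chosen continuously: locally because the points span $\reals^d$, and globally by a partition of unity. They satisfy
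\[
\sum_{i<j}\lambda_i\lambda_jV_{ij}=0 .
\]
Adding a large multiple of this identity, we write the velocity of the curve as $\sum_{i<j}c_{ij}(t)V_{ij}$ with piecewise continuous $c_{ij}\geq0$. Now cut time into short intervals, and on each of them follow every $V_{ij}$ in turn for the duration $\int c_{ij}$. This splitting scheme converges uniformly to the curve. Thus forward arcs lead from $\xi$ to any neighborhood of $\xi'$ without leaving $O$.

\subsubsection*{Step 3. Conclusion}
Choose an integer $P$ such that $\gamma$ oscillates by less than $\varepsilon/2$ on intervals of length $3/P$. For $1\leq r\leq P$, let $O_r\subset\Omega$ be a connected open set which contains $\gamma([\frac{r-1}P,\frac rP])$ and lies within $\varepsilon/2$ of it. Starting at $\gamma(0)$, Step 2 gives $P$ consecutive blocks of forward arcs, the $r$-th of which stays in $O_r$ and, if $r<P$, ends in $O_{r+1}$. Add arcs of duration zero so that all blocks contain the same number $M/P\geq2$ of arcs. The required closeness to $\gamma$ then holds, and it survives small changes of the durations.

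The Gram determinant of any three points after any number of arcs is a real-analytic function of the $M$ durations. It is nonzero when all durations vanish. After a small change, all durations are therefore positive and every $\xi^\ell$ is in general position. Each arc is then a pull.
\end{proof}

\section{A rope, backward in time}\label{sec:chain}

\subsection{Scales}

In this section and the next, $d\geq2$ and we fix a schedule of $M$ pulls. Each pull shortens an arc from a length $\Lini$ to a length $\Lend$. Fix $\delta\in(0,\frac12)$ such that, for every pull, $2\delta<\Lend<\Lini<\pi-2\delta$, and the $k-2$ other points are at distance at least $2\delta$ from the arc and from each other.

We work along a sequence of parameters $(\beta,\eta,h,n)$, with $\eta\leq1$ and $h>0$, such that
\begin{equation}\label{eq:regime}
\beta\to\infty,\qquad\frac{h+\log(1/\eta)}\beta\to0,\qquad\frac{h^2}{\log\beta\,\log(\beta/\eta)}\to\infty,\qquad n\geq\frac{e^{100(M+1)h}}\eta .
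\end{equation}
All statements are meant for sufficiently late terms of the sequence. Constants may depend on the masses and the schedule. The $\ell$-th rope has $N$ beads, each of mass $a_\ell$, where
\[
N=\Big\lfloor\sqrt{\beta/(2h)}\Big\rfloor,\qquad a_\ell=\frac1n\big\lfloor n\eta e^{-50\ell h}\big\rfloor=(1+o(1))\,\eta e^{-50\ell h}.
\]
The remaining tokens form $k$ groups, of any sizes $n_q$ such that
\begin{equation}\label{eq:sizes}
\frac{n_q}n\to m_q,\qquad\sum_q\frac{n_q}n+N\sum_\ell a_\ell=1 .
\end{equation}
For $a=a_\ell$, condition \eqref{eq:regime} gives
\begin{equation}\label{eq:scales}
\beta=e^{o(h)},\qquad1\ll N\ll\sqrt\beta,\qquad50h\leq\log\frac1a=o(\beta),\qquad\frac{h^2}{\log(1/a)}\gg\log\beta .
\end{equation}
We use these relations freely. In particular, $e^{-c\beta}$ is negligible compared with any fixed power of $a$.

\subsection{The chain model}

Consider the $\ell$-th pull, acting on the pair $(i,j)$. Put
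\[
a=a_\ell,\qquad U=a^{1-\iota},\qquad m_-=\frac{n_i}n,\qquad m_+=\frac{n_j}n,\qquad w_\pm=m_\pm^{1+\iota}.
\]
A \emph{chain with $R$ beads}, $1\leq R\leq N$, is a list of angles $\theta_0<\dots<\theta_{R+1}$ carrying the masses $(\mathfrak m_0,\dots,\mathfrak m_{R+1})=(m_-,a,\dots,a,m_+)$. Its length is $L=\theta_{R+1}-\theta_0$. For $0\leq p\leq R$, its gaps and \emph{tensions} are
\[
g_p=\theta_{p+1}-\theta_p,\qquad Q_p=b_pf(g_p),\qquad\text{where }b_p=a^{-2}\mathfrak m_p\mathfrak m_{p+1}\in[1,a^{-1}].
\]
Let $Q=\max_pQ_p$ and $\widehat Q=\max\{Q,e^{-10h}\}$. Define
\[
\mathscr D=\big\{\theta:\ \min_pg_p\geq2/\sqrt\beta,\quad Q\leq\beta^{-28},\quad\delta\leq L\leq\pi-\delta\big\}.
\]
In $\mathscr D$, the bound on $Q$ forces all gaps to exceed $3/\sqrt\beta$. The function $f$ is unimodal on $[0,\pi]$, and
\begin{equation}\label{eq:logder}
-\frac{f'(g)}{f(g)}=\beta\sin g-\cot g\in[1,2\beta]\qquad\text{for }\frac2{\sqrt\beta}\leq g\leq\pi-\frac\delta2 .
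\end{equation}
Moreover $K(g+g')\leq K(g)K(g')$ when $g,g'\geq0$ and $g+g'\leq\pi$, because then $1+\cos(g+g')\leq\cos g+\cos g'$. Since $\sin g_p\geq\beta^{-1/2}$ in $\mathscr D$, it follows that
\begin{equation}\label{eq:product}
\mathfrak m_p\mathfrak m_{p'}K(\theta_{p'}-\theta_p)\leq a^2\prod_{s=p}^{p'-1}\big(\sqrt\beta\,Q_s\big)\qquad\text{for }p<p'\text{ and }\theta\in\mathscr D .
\end{equation}

With a prime denoting the derivative in the \emph{backward} time $\tau$, we consider the system
\begin{equation}\label{eq:chain}
\begin{aligned}
\theta_p'&=U\big(Q_{p-1}-Q_p+\beta^{-10}\widehat Qu_p\big),\qquad1\leq p\leq R,\\
\theta_0'&=-\frac{a^2}{w_-}\big(Q_0+\beta^{-10}\widehat Qu_0\big)+\zeta_-,\\
\theta_{R+1}'&=\frac{a^2}{w_+}\big(Q_R+\beta^{-10}\widehat Qu_{R+1}\big)+\zeta_+ .
\end{aligned}
\end{equation}
The perturbations $u_p(\tau)$ and $\zeta_\pm(\tau)$ are arbitrary continuous functions with
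\begin{equation}\label{eq:pert}
|u_p|\leq1,\qquad|\zeta_\pm|\leq ae^{-40h}.
\end{equation}
Let $r_*>2/\sqrt\beta$ be the solution of $m_-f(r_*)=a\beta^{-30}$. Then $\beta r_*^2=(2+o(1))\log(1/a)$, so $r_*\to0$.

\begin{definition}[Unreeling]\label{def:unreel}
Let $\sigma\in[\Lend,\pi-2\delta]$ and $T=a^{-2}e^{\sigma^2h}$. Start with the two angles $0$ and $\Lend$. For $R=1,\dots,N$, do the following.
\begin{enumerate}
\item \emph{Kick:} add to each existing angle an arbitrary number of modulus at most $\beta^{-10}$.
\item \emph{Insert} a bead at $\theta_0+r_*$, and relabel the angles.
\item \emph{Flow} according to \eqref{eq:chain}, for a time $e^h/U$ if $R<N$ and for a time $T$ if $R=N$.
\end{enumerate}
In the last flow we require, besides \eqref{eq:pert}, that
\begin{equation}\label{eq:budget}
\int_0^T(|\zeta_-|+|\zeta_+|)\diff\tau\leq e^{-30h}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:chain}
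The unreeling is well defined, and during the flows the chain stays in the interior of $\mathscr D$. The following hold uniformly in $\sigma$, the kicks and the perturbations.
\begin{enumerate}
\item[(i)] Just after each insertion, $Q_0=\beta^{-30}$ and $Q_p\leq\beta^{-100}$ for $p\geq1$.
\item[(ii)] At all times $\Lend-o(1)\leq L\leq\sigma+o(1)$, and $w_-\theta_0+w_+\theta_{R+1}$ is within $o(1)$ of its initial value. At the end, $L=\sigma+o(1)$.
\item[(iii)] In the last flow, $\min_pQ_p\geq e^{-11h}$ for all $\tau\geq\tau_*:=e^{11h}/U$.
\end{enumerate}
\end{proposition}

\begin{proof}
The estimates below hold up to the first time at which the chain reaches the boundary of $\mathscr D$, and they show that there is no such time.

\subsubsection*{Step 1. Lyapunov functions}
In $\mathscr D$ the two ends are slow:
\begin{equation}\label{eq:slow}
|\theta_0'|,\ |\theta_{R+1}'|\leq Ca^2+ae^{-40h}\leq2Ue^{-40h}\leq\beta^{-10}U\widehat Q .
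\end{equation}
For $\lambda\geq0$, let
\[
H_\lambda=\sum_{p=0}^R\Big(\frac{b_pK(g_p)}\beta+\lambda g_p\Big).
\]
Then $\partial H_\lambda/\partial g_p=\lambda-Q_p$. Since $\beta H_0=\sum_pQ_p/\sin g_p$, we also have
\begin{equation}\label{eq:HQ}
Q/\beta\leq H_0\leq Q .
\end{equation}
Summation by parts gives
\[
H_\lambda'=\sum_{p=1}^R(Q_p-Q_{p-1})\theta_p'+(\lambda-Q_R)\theta_{R+1}'-(\lambda-Q_0)\theta_0' .
\]
If $Q\geq e^{-10h}$ and $\lambda\leq2Q$, then \eqref{eq:chain} and \eqref{eq:slow} yield
\[
H_\lambda'\leq-U\sum_{p=1}^R(Q_p-Q_{p-1})^2+(N+4)\beta^{-10}UQ^2 .
\]
Call the chain \emph{balanced} if $\min_pQ_p\geq(1-\beta^{-4})Q$. For an unbalanced chain the last sum is at least $\beta^{-8}Q^2/N$, by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{eq:decay}
H_\lambda'\leq-\beta^{-9}UQ^2\qquad\text{if the chain is unbalanced, }Q\geq e^{-10h}\text{ and }\lambda\leq2Q .
\end{equation}

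\subsubsection*{Step 2. Tension and length}
Suppose $Q\geq e^{-10h}$ and $\min_pQ_p\geq Q/2$. Then the two end gaps satisfy $f(g)\geq aQ/2=e^{-o(\beta)}$, so they are $o(1)$. Some interior gap is thus at least $(L-o(1))/N$. Since $\beta/(2N^2)=(1+o(1))h$, we get
\begin{equation}\label{eq:upper}
Q\leq e^{-(L^2+o(1))h}\qquad\text{if }Q\geq e^{-10h}\text{ and }\min_pQ_p\geq Q/2 .
\end{equation}
If $R=N$, some interior gap is at most $L/(N-1)$. Since $\pi^2<10$,
\begin{equation}\label{eq:lower}
Q\geq e^{-(L^2+o(1))h}\geq e^{-10h}\qquad\text{if }R=N .
\end{equation}

\subsubsection*{Step 3. The insertions}
By \eqref{eq:slow}, the total displacement of each end during all kicks, the first $N-1$ flows, and the times $\tau\leq\tau_*$ of the last flow is at most
\begin{equation}\label{eq:early}
N\beta^{-10}+2e^{-40h}(Ne^h+e^{11h})=o(1).
\end{equation}
So $L=\Lend+o(1)$ throughout this period.

We prove (i) by induction on $R$. For $R=1$ the gap $g_1$ exceeds $\delta$, so $Q_1\leq e^{-c\beta}$. Suppose that (i) holds at the start of a flow. By \eqref{eq:upper} and $L\geq\delta$, a chain with $Q\geq e^{-\delta^2h/2}$ is unbalanced. Hence \eqref{eq:HQ} and \eqref{eq:decay} give
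\[
H_0'\leq-\beta^{-9}UH_0^2\qquad\text{whenever }H_0\geq e^{-\delta^2h/2}.
\]
It follows that $H_0\leq\beta^{-30}$, and so $Q\leq\beta^{-29}$, during the entire flow. This includes the case $R=N$.

If $R<N$, then at the end of the flow $H_0\leq\max\{e^{-\delta^2h/2},\beta^9e^{-h}\}$. By \eqref{eq:logder}, $Q\leq e^{-\delta^2h/3}$ after the next kick. The first gap $g$ then satisfies
\[
\log f(r_*)-\log f(g)\geq\delta^2h/4 .
\]
Since $-f'/f\leq2\beta r_*$ on $[r_*,2r_*]$, we find $g-r_*\geq\min\{r_*,\delta^2h/(8\beta r_*)\}$. By \eqref{eq:scales},
\[
\beta(g-r_*)^2\geq c\min\Big\{\log\frac1a,\ \frac{h^2}{\log(1/a)}\Big\}\gg\log\beta .
\]
The insertion splits $g$ into the gaps $r_*$ and $g-r_*$. The second exceeds $2/\sqrt\beta$ and has tension at most $\beta^{-100}$. This proves (i).

\subsubsection*{Step 4. The last flow becomes and stays nearly balanced}
From now on $R=N$, so that \eqref{eq:lower} holds. As long as the chain has not been balanced, \eqref{eq:HQ} and \eqref{eq:decay} give $e^{-10h}/\beta\leq H_0\leq\beta^9/(U\tau)$. There is therefore a first balanced time $\tau_b\leq\tau_*$. We claim that
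\begin{equation}\label{eq:equal}
\min_pQ_p\geq(1-4\beta^{-2})Q\qquad\text{for all }\tau\geq\tau_b .
\end{equation}
Together with \eqref{eq:lower}, this proves (iii).

Let $\tau>\tau_b$ be an unbalanced time, let $\bar\tau$ be the last balanced time before it, and set $\lambda=Q(\bar\tau)$. By \eqref{eq:logder}, there are numbers $\bar g_p$ with $b_pf(\bar g_p)=\lambda$ and $|\bar g_p-g_p(\bar\tau)|\leq2\beta^{-4}$. Up to an additive constant, $H_\lambda$ equals $\sum_p\Phi_p(g_p)$, where
\[
\Phi_p(g)=\int_{\bar g_p}^g\big(\lambda-b_pf(r)\big)\diff r\geq0 .
\]
At time $\bar\tau$ this sum is at most $2(N+1)\lambda\beta^{-8}\leq\lambda\beta^{-7}$. As long as $|g_p-\bar g_p|\leq\beta^{-3}$ for all $p$, we have $|\log(Q_p/\lambda)|\leq2\beta^{-2}$, and the sum decreases by \eqref{eq:decay}. On the other hand, $|g_p-\bar g_p|=\beta^{-3}$ would imply $\Phi_p(g_p)\geq\lambda\beta^{-6}/4$, again by \eqref{eq:logder}. This cannot occur on $[\bar\tau,\tau]$, and \eqref{eq:equal} follows.

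\subsubsection*{Step 5. The motion of the ends}
For $\tau\geq\tau_b$, \eqref{eq:equal} gives
\begin{equation}\label{eq:ends}
w_-(\theta_0'-\zeta_-)=-(1+o(1))a^2Q,\qquad w_+(\theta_{N+1}'-\zeta_+)=(1+o(1))a^2Q .
\end{equation}
Let $\tilde L=L-\int_0^\tau(\zeta_+-\zeta_-)$, which equals $L+o(1)$ by \eqref{eq:budget}. It is increasing, with derivative comparable to $a^2Q$. In particular $\int_{\tau_b}^\tau a^2Q\leq C$. Adding the two identities in \eqref{eq:ends} and recalling \eqref{eq:early}, we see that $w_-\theta_0+w_+\theta_{N+1}$ varies by $o(1)$.

Finally, \eqref{eq:upper} and \eqref{eq:lower} give $(e^{h\tilde L^2})'=a^2e^{o(h)}$. Thus
\[
e^{h\tilde L(\tau)^2}=e^{(\Lend^2+o(1))h}+a^2(\tau-\tau_b)e^{o(h)} .
\]
Since $\sigma\geq\Lend$, $a^2T=e^{\sigma^2h}$ and $\tau_b\leq T/2$, we obtain (ii). The bounds on $L$, and $Q\leq\beta^{-29}$, keep the chain in the interior of $\mathscr D$.
\end{proof}

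\section{Beyond the threshold}\label{sec:main}

Tokens that coincide at one time coincide at all times. We may therefore work with weighted particles: $k$ \emph{cores} $z_q$ of mass $n_q/n$, and $M$ ropes, the $\ell$-th of which consists of $N$ beads of mass $a_\ell$. Write $z=(z_1,\dots,z_k)$.

\begin{proposition}[Every schedule is realized]\label{prop:realize}
Suppose $d\geq2$, \eqref{eq:regime} and \eqref{eq:sizes}. There exist a solution with $z(0)=\xi^0$ and times $0=t_0<t_1<\dots<t_M$ such that, for $1\leq\ell\leq M$:
\begin{enumerate}
\item $\eta^{-2}e^{100\ell h}\leq t_\ell\leq\eta^{-2}e^{(100\ell+11)h}$;
\item on $[t_{\ell-1},t_\ell]$, $z(t)$ is within $o(1)$ of the trace of the $\ell$-th pull, and $z(t_\ell)=\xi^\ell+o(1)$;
\item at time $t_\ell$, the cores and the ropes $1,\dots,\ell$ form $k$ groups of diameter less than $e^{-\beta}$, one around each core.
\end{enumerate}
\end{proposition}

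\subsection{Reduction to the chain model}

Let $\sigma_\ell\in[\Lend,\pi-2\delta]$ be a parameter for each pull. We divide \emph{stage $\ell$}, namely $[t_{\ell-1},t_\ell]$, into consecutive closed intervals
\[
I_N,\ J_N,\ I_{N-1},\ J_{N-1},\ \dots,\ I_1,\ J_1 .
\]
In the notation of \S\ref{sec:chain}, their lengths are
\[
|I_N|=a^{-2}e^{\sigma_\ell^2h},\qquad|I_R|=e^h/U\quad(R<N),\qquad|J_R|=\beta^{40}/U .
\]
This defines the times $t_\ell$. Stage $\ell$ lasts between $a^{-2}$ and $a^{-2}e^{10h}$, which gives the first assertion of Proposition~\ref{prop:realize}.

During $I_R$ and $J_R$, the last $R$ beads of rope $\ell$ are called \emph{free}. At the end of $J_R$, the first of them is assigned to the core $z_i$. \emph{Cluster $q$} consists of $z_q$ and all beads assigned to it so far, in this stage or earlier ones. The \emph{chain particles} are $z_i$, the free beads and $z_j$, in this order. We now write $\rho$ for the measure formed by the waiting ropes $\ell+1,\dots,M$. It satisfies
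\begin{equation}\label{eq:idle}
|\rho|\leq ae^{-49h}.
\end{equation}
We shall know nothing about its location.

A \emph{frame} is a pair of points lying in two fixed small closed caps around $\xi_i^{\ell-1}$ and $\xi_j^{\ell-1}$. It spans a plane $\Pi$. Let $\vartheta(x)$ be the polar angle of the projection of $x$ onto $\Pi$, measured from the first point toward the second. The caps are chosen so small that $\vartheta$ is smooth on the closed $\delta$-neighborhood of the arc $\Gamma$ joining $\xi_i^{\ell-1}$ to $\xi_j^{\ell-1}$.

\begin{definition}[Regular configurations]\label{def:regular}
Given a frame and $R$, a configuration of all particles on the sphere is \emph{regular} if
\begin{enumerate}
\item[(a)] every cluster has diameter at most $e^{-\beta}$;
\item[(b)] each core $z_q$ with $q\neq i,j$ is within $\delta/4$ of $\xi_q^{\ell-1}$;
\item[(c)] the chain particles are within $\delta/4$ of $\Gamma$ and within $\beta^{-20}$ of $\Pi$;
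\item[(d)] their angles $\vartheta$ form a chain in $\mathscr D$.
\end{enumerate}
\end{definition}

\begin{lemma}[Reduction]\label{lem:reduce}
At a regular configuration, the reversed angular velocities $-\mathrm d\vartheta(v[\mu])$ of the chain particles equal the right-hand side of \eqref{eq:chain}, for values $(u,\zeta)$ which satisfy \eqref{eq:pert} and depend continuously on the frame and the configuration. Moreover,
\begin{equation}\label{eq:zeta}
|\zeta_-|\leq C|F[\rho](z_i)|,\qquad|\zeta_+|\leq C|F[\rho](z_j)| .
\end{equation}
\end{lemma}

We postpone this computation to Appendix~\ref{app:reduce}.

\subsection{Construction of the solution}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
We first produce an exact solution, and then show that it behaves as intended.

\subsubsection*{Step 1. A fixed point}
Let $\mathscr K$ be the set of pairs $(X,\sigma)$, where $\sigma=(\sigma_1,\dots,\sigma_M)$ ranges over the intervals above and $X$ assigns to every particle a continuous path in the closed unit ball of $\reals^d$, defined on $[0,t_M]$. We identify each $I_R$ and $J_R$ affinely with a fixed interval. Then $\mathscr K$ is a closed, bounded, convex subset of a Banach space. We define a map $(X,\sigma)\mapsto(\tilde X,\tilde\sigma)$ as follows.

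\emph{The frames.} A closed cap is homeomorphic to a cube, so by Tietze's theorem the ball retracts onto it. Applying fixed retractions to $z_i(t_{\ell-1})$ and $z_j(t_{\ell-1})$ gives a frame for stage $\ell$. Let $L_X$ be the distance between its two points.

\emph{The perturbations.} Regularity is a closed condition. By Tietze's theorem, the functions $(u,\zeta)$ of Lemma~\ref{lem:reduce} have continuous extensions to all frames and all configurations in the ball which still satisfy \eqref{eq:pert}. Fix such extensions and evaluate them along $X$ on each $I_R$. On $I_N$, multiply $\zeta(t)$ by
\begin{equation}\label{eq:cutoff}
\chi\Big(e^{30h}\int_{t_{\ell-1}}^t(|\zeta_-|+|\zeta_+|)\Big),
\end{equation}
where $\chi:[0,\infty)\to[0,1]$ is continuous, equals $1$ on $[0,\frac12]$ and vanishes on $[1,\infty)$. This enforces \eqref{eq:budget}. Read backward in time, these functions are the perturbations for the $R$-th flow.

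\emph{The kicks.} For each chain particle on $J_R$ other than the first free bead, take its angle at the start of $J_R$ minus its angle at the end. We use this value if both positions are on the sphere within $\delta$ of $\Gamma$ and the difference has modulus at most $\beta^{-10}$. Otherwise we use a fixed continuous extension with the same bound. This defines the $R$-th kick.

\emph{The new parameters.} Run the unreeling with these data and with $\sigma_\ell$. By Proposition~\ref{prop:chain} it produces a final chain $\theta^*$, of length $L^*$. Let $\tilde\sigma_\ell$ be the point of $[\Lend,\pi-2\delta]$ nearest to $\sigma_\ell+L_X-L^*$.

\emph{The new paths.} Let $\mu_X(t)$ be the weighted empirical measure of $X(t)$. The formula for $v[\mu_X(t)]$ defines a smooth tangent field on the sphere, bounded by $1$. Every path of $\tilde X$ solves $\dot x=v[\mu_X(t)](x)$ on all of $[0,t_M]$. The core $z_q$ starts from $\xi_q^0$ at time $0$. The $p$-th bead of rope $\ell$ passes at time $t_{\ell-1}$ through the point of $\Pi\cap\sphere$ with angle $\theta_p^*-\theta_0^*$.

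The right-hand side of \eqref{eq:chain} is locally Lipschitz in $\theta$. Continuous dependence for ordinary differential equations thus shows that our map is continuous. Its image consists of uniformly Lipschitz paths, so it is relatively compact. By Schauder's theorem there is a fixed point. Its paths lie on the sphere and solve \eqref{SA}, respectively \eqref{USA}, exactly.

\subsubsection*{Step 2. The start of a stage}
We study this solution by induction on $\ell$. Suppose that $z(t_{\ell-1})=\xi^{\ell-1}+o(1)$ and that all clusters have diameter less than $e^{-\beta}$ at that time. This holds for $\ell=1$.

The frame is then $(z_i(t_{\ell-1}),z_j(t_{\ell-1}))$, and $L_X=\Lini+o(1)$. Since $L^*=\sigma_\ell+o(1)$, the number $\sigma_\ell+L_X-L^*=\Lini+o(1)$ lies inside $[\Lend,\pi-2\delta]$. The equation $\tilde\sigma_\ell=\sigma_\ell$ therefore gives
\[
L^*=L_X,\qquad\sigma_\ell=\Lini+o(1).
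\]
Translate the unreeling so that $\theta_0^*=0$, and read it forward in time. This gives \emph{model angles} on each $I_R$. At time $t_{\ell-1}$ the chain particles lie in $\Pi$ and have the model angles, and the configuration is regular.

Say that the solution is \emph{good up to time $t$} if, at all times in $[t_{\ell-1},t]\cap\bigcup_RI_R$, the configuration is regular and has the model angles. Steps 3--5 give estimates under this assumption, and Step 6 shows that it persists.

\subsubsection*{Step 3. Capture of a bead}
Suppose that the solution is good up to the start of $J_R$. Let $y$ be the first free bead and $r=\dist(y,z_i)$, so that initially $r=r_*+O(\beta^{-20})$. We claim that throughout $J_R$
\begin{equation}\label{eq:capture}
r<r_*+\beta^{-15},\text{ and the cores and the other free beads move by less than }\beta^{-20}.
\end{equation}
We also claim that at the end of $J_R$, cluster $i$ together with $y$ has diameter less than $e^{-\beta}$.

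As long as \eqref{eq:capture} holds, the clusters are separated and keep contracting, by Lemma~\ref{lem:contract}. Any two chain particles, other than the pair $(z_i,y)$, are at distance at least their initial angular difference minus $O(\beta^{-15})$. For pairs containing $y$, this follows from $\dist(y,x)\geq\dist(z_i,x)-r$. By \eqref{eq:product}, \eqref{eq:idle} and Proposition~\ref{prop:chain}(i), every free bead $x\neq y$ therefore has $|F[\mu](x)|\leq a\beta^{-97}$. In the same way, if $m'$ is the mass of cluster $i$,
\begin{equation}\label{eq:fall}
\big|F[\mu](y)-m'K(y,z_i)\proj_yz_i\big|\leq a\beta^{-97},\qquad|\dot z_i|\leq Ca\big(f(r)+\beta^{-97}\big).
\end{equation}
Since $Z[\mu]\geq a$ at a bead, the free beads other than $y$ move by at most $U\beta^{-97}|J_R|=\beta^{-57}$. By \eqref{eq:length}, with $2Na$ in place of $\eta$, the cores move by at most $a\beta^{42}$.

For $\frac1{4\sqrt\beta}\leq r\leq r_*+\beta^{-15}$, unimodality of $f$ gives $m'f(r)\geq a\beta^{-30}/2$. Consequently $Z[\mu](y)\leq2K(r)+3Na\leq\beta^{31}f(r)$. For either value of $\iota$, \eqref{eq:fall} now yields
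\[
\dot r\leq-\frac{m'f(r)}{2Z[\mu](y)^\iota}\leq-U\beta^{-32}.
\]
This proves \eqref{eq:capture}, and shows that $r\leq\frac1{4\sqrt\beta}$ by the midpoint of $J_R$. Lemma~\ref{lem:contract}, applied to the enlarged cluster on the second half of $J_R$, proves the second claim.

\subsubsection*{Step 4. The waiting ropes are harmless}
While the solution is good, the clusters are at mutual distance at least $\delta/2$. Take for $\nu$ one of the clusters as it was composed at time $t_{\ell-1}$, and apply Lemma~\ref{lem:impulse} with the ropes $\ell,\dots,M$ as the stray part. Their mass is at most $2Na$, and the stage lasts at most $a^{-2}e^{10h}$. The right-hand side of \eqref{eq:impulse} is thus at most $a^{-1}e^{11h}$. We integrate \eqref{eq:impulse} over the waiting ropes only. By \eqref{eq:idle},
\begin{equation}\label{eq:harmless}
\int_{t_{\ell-1}}^t|F[\rho](x)|\leq e^{-38h}\qquad\text{for every particle $x$ of }\nu .
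\end{equation}
By \eqref{eq:zeta}, the factor \eqref{eq:cutoff} therefore equals $1$. A core $z_q$ with $q\neq i,j$ is far from rope $\ell$, so $|\dot z_q|\leq C(|F[\rho](z_q)|+e^{-c\beta})$. Hence it moves by $o(1)$.

\subsubsection*{Step 5. The rope stays straight}
Let $\mathscr A$ consist of rope $\ell$ and of the clusters $i$ and $j$ as composed at time $t_{\ell-1}$. We show that, while the solution is good, $\mathscr A$ stays within $e^{-20h}$ of $\Pi$. There is nothing to prove if $d=2$.

Let $\mathbf m\in\Pi$ be the unit vector with angle $L_X/2$, and let $\mathbf p$ be any unit vector orthogonal to $\Pi$. Put
\[
\mathbf n=e^{-20h}\mathbf m+\mathbf p,\qquad\varphi(t)=\min_{x\in\mathscr A}\langle x(t),\mathbf n\rangle .
\]
Since $\cos(L_X/2)\geq\delta/3$, we have $\varphi(t_{\ell-1})\geq\frac\delta4e^{-20h}$. Consider the times before $\varphi$ drops to $\frac\delta8e^{-20h}$. At almost every such time, for a minimizing particle $x$,
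\begin{equation}\label{eq:cone}
\dot\varphi\geq\frac1{Z[\mu](x)^\iota}\Big(\varphi\int_{\mathscr A}K(x,y)\big(1-\langle x,y\rangle\big)\mu(\mathrm dy)-2|F[\rho](x)|-2e^{-c\beta}\Big).
\end{equation}
Here we used $\langle y,\mathbf n\rangle\geq\varphi$ for $y\in\mathscr A$. There are three cases.
\begin{itemize}
\item \emph{$x$ is not a bead of rope $\ell$.} Then $Z[\mu](x)\geq c$, and we drop the first term. There are at most $MN+2$ such particles, so by \eqref{eq:harmless} these times decrease $\varphi$ by at most $e^{-37h}$ in total.
\item \emph{$x$ is a bead of rope $\ell$, and $t\in I_N$ precedes the end of $I_N$ by at least $\tau_*$.} By Proposition~\ref{prop:chain}(iii), a neighbor of $x$ in the chain contributes at least $ae^{-11h}/(2\beta)$ to the integral. The first term is then at least $ae^{-32h}$, and $\dot\varphi\geq0$ by \eqref{eq:idle}.
\item \emph{$x$ is a bead of rope $\ell$, at any other time.} Then $Z[\mu](x)\geq a$, so $\dot\varphi\geq-3Ue^{-49h}$. These times have total length at most $2e^{11h}/U$, and decrease $\varphi$ by at most $6e^{-38h}$.
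\end{itemize}
The total decrease is $o(e^{-20h})$, so $\varphi$ stays positive. Thus $\langle x,\mathbf p\rangle\geq-e^{-20h}$ for all $x\in\mathscr A$ and all $\mathbf p$, as claimed.

\subsubsection*{Step 6. Conclusion}
Suppose that the solution is good up to a time $t\in I_R$. Then all inequalities in Definition~\ref{def:regular} are strict at time $t$. For (a) this follows from Lemma~\ref{lem:contract} and Step 3, for (b) from Step 4, and for (d) from Proposition~\ref{prop:chain}. For (c), use Step 5 and note that, by Proposition~\ref{prop:chain}(ii), all model angles lie in $[-o(1),L_X+o(1)]$.

The configuration therefore remains regular in $I_R$ for a while after $t$, and the factor \eqref{eq:cutoff} remains $1$. By Lemma~\ref{lem:reduce}, the true angles and the model angles then solve the same differential equation, so they continue to agree. Hence the solution is good up to the end of $I_R$.

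Steps 3--5 now apply on all of $J_R$. By \eqref{eq:capture}, the kicks of Step 1 are exactly the reversed increments of the true angles. So the true and model angles agree at the end of $J_R$, and if $R>1$ the configuration is regular at the start of $I_{R-1}$.

The solution is thus good during the whole stage. The cores other than $z_i,z_j$ move by $o(1)$. The cores $z_i,z_j$ stay within $o(1)$ of the plane of the pull, and their angles satisfy Proposition~\ref{prop:chain}(ii), with $w_-\to w_i$ and $w_+\to w_j$. At time $t_\ell$ these angles differ by $\Lend$. This proves the second assertion. The third follows from Step 3, and the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the schedule given by Proposition~\ref{prop:schedule} with accuracy $\varepsilon/2$. If the theorem were false, it would fail along a sequence of parameters satisfying \eqref{eq:range} with $c\to0$ and $C\to\infty$. With $h=\Lambda/(100(M+1))$, this sequence satisfies \eqref{eq:regime}. Choose $n_q=m_q(1-N\sum_\ell a_\ell)n+O(1)$ subject to \eqref{eq:sizes}. Since $N\sum_\ell a_\ell=o(\eta)$ and $\eta n\to\infty$, we have $n_q\geq(1-\eta)m_qn$.

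Apply Proposition~\ref{prop:realize}. At time $t_M\leq\eta^{-2}e^\Lambda$ no stray token is left. By Lemmas~\ref{lem:contract} and~\ref{lem:impulse}, the latter with $e^{-\beta}$ in place of $\eta$, the clusters keep contracting and move by $o(1)$ until time $\eta^{-2}e^\Lambda=e^{o(\beta)}$. We count this period as part of stage $M$.

For $t$ in stage $\ell$, the number $s=\Lambda^{-1}\max\{0,\log(\eta^2t)\}$ lies in $[\frac{\ell-1}{M+1},\frac{\ell+1}{M+1}]$. Hence $|s-\ell/M|\leq2/M$, and $z(t)$ is within $\varepsilon/2+o(1)$ of $\gamma(s)$. All conclusions of the theorem thus hold for late terms of the sequence, which is a contradiction.
\end{proof}

\section{On the initial configuration}\label{sec:init}

\subsection{Most of the mass in the clusters}

\begin{proof}[Proof of Corollary~\ref{cor:life}]
The lower bound is Theorem~\ref{thm:frozen}, once $c$ is so small that $\eta^2$ dominates the exponential term there. For the upper bound, the arc between two closest points contains no other point. A single pull therefore brings them to distance $\varepsilon/2$. Apply Proposition~\ref{prop:realize} with $M=1$, as in the proof of Theorem~\ref{thm:main}, and take the smallest $\Lambda$ allowed by \eqref{eq:range}.
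\end{proof}

This answers the general question in \cite[Remark 5.4]{GKPR24}. In the worst case, the lifetime is exponential in $\beta$ only if the mass outside the clusters is exponentially small in $\beta$.

\begin{remark}[Sub-Gaussian mixtures]
Every measure competing in $T_*(\beta,\eta)$ can be written as $\sum_qm_q\nu_q$, where $\nu_q=(1-\eta)\delta_{\xi_q}+\eta\bar\rho$ and $\bar\rho$ is a probability measure. If $\eta\leq e^{-4/\varsigma^2}$, then
\[
\int e^{\|x-\xi_q\|^2/\varsigma^2}\,\nu_q(\mathrm dx)\leq2 .
\]
So two components of a separated mixture of sub-Gaussian laws of width $\varsigma$ can come together in polynomial time, however small the fixed number $\varsigma$ is. They can do so in time $e^{o(\beta)}$ whenever $\varsigma^2\beta\to\infty$. This does not decide the case of an exactly Gaussian mixture of fixed width, which is also raised in \cite[Remark 5.4]{GKPR24}. It shows that a proof for that case must use more than tail bounds.
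\end{remark}

\subsection{Arbitrary measures}

\begin{proof}[Proof of Corollary~\ref{cor:curves}]
Take a fine partition of $[0,1]$. At its nodes, approximate $\bar\mu$ by uniform empirical measures with a common number of atoms. Match consecutive ones optimally, and interpolate along geodesics. This gives finitely many continuous paths whose empirical measure is uniformly within $\varepsilon/4$ of $\bar\mu$.

Add $d+1$ constant paths at the vertices of a regular simplex, with small total mass, and renormalize. The resulting path lies in $\Omega$. After a small perturbation it starts in general position. We obtain $\gamma$ and masses $m_q$ as in Theorem~\ref{thm:main}, with $W_1(\sum_qm_q\delta_{\gamma_q(s)},\bar\mu(s))\leq\varepsilon/2$ for all $s$.

We may assume $\varepsilon\leq1$. Apply the theorem with accuracy $\varepsilon/10$, with $\eta=\varepsilon/20$, and with $\Lambda=A\log\beta$ for a large constant $A$. The stray tokens contribute at most $\pi\eta$ to the Wasserstein distance. For $t=\beta^{As}-1$ we have $\Lambda^{-1}\max\{0,\log(\eta^2t)\}=s+o(1)$ uniformly in $s$. This proves the first claim.

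For the second, fix $\beta$. Solutions of \eqref{eq:mf} depend continuously in $W_1$ on their initial data, uniformly on bounded time intervals, and smooth positive densities are dense.
\end{proof}

\subsection{Energy levels}

The normalized energy $2\beta\mathsf E_\beta$ takes values in $(0,1]$, and its mean for independent uniform tokens tends to $0$ as $n,\beta\to\infty$. Problem 1 of \cite{GKPR24} asks for a window of energies, possibly depending on $\beta$, in which every configuration is metastable. We can place a counterexample on any prescribed intermediate level.

\begin{corollary}\label{cor:energy}
Suppose $d\geq2$ and $\mathsf e_\beta\to\mathsf e\in(0,1)$ as $\beta\to\infty$. There exist $c,A>0$ such that, for all $\beta\geq A$ and $n\geq\beta^A$, some configuration with $2\beta\mathsf E_\beta=\mathsf e_\beta$ contains at least $cn$ coincident tokens which are displaced by more than $4/3$ before time $\beta^A$.
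\end{corollary}

\begin{proof}
Choose $k>1/\mathsf e$ and masses with $\sum_qm_q^2=\mathsf e$ and $m_1\neq m_2$. Put $\xi_1,\xi_2$ at distance $3$, and the other points at distinct positions off their arc. Consider the schedule of two pulls which shortens this arc first to $2.9$ and then to $0.1$. Let $c=\frac12\min_qm_q$.

If no $A$ works, the claim fails along a sequence with $A\to\infty$. Take $\eta=1$ and $h=o(\beta)$ with $\log\beta\ll h\leq\frac A{300}\log\beta$. Then \eqref{eq:regime} holds. Since $m_1\neq m_2$, by transferring $o(n)$ tokens between the first two cores we can satisfy \eqref{eq:sizes} with
\[
S:=\sum_q(n_q/n)^2=\mathsf e_\beta-a_1+O(1/n).
\]
Note that $1/n=o(a_1)$.

Consider the solution of Proposition~\ref{prop:realize}. It is regular at time $0$, so \eqref{eq:product} and \eqref{eq:idle} give $2\beta\mathsf E_\beta=S+o(a_1)<\mathsf e_\beta$ at that time. At time $t_1$ the first rope has joined a core, so $2\beta\mathsf E_\beta\geq S+cNa_1>\mathsf e_\beta$. Restart the solution at an intermediate time at which the normalized energy equals $\mathsf e_\beta$. The distance between $z_1$ and $z_2$ then falls from at least $2.9-o(1)$ to $0.1+o(1)$ within a time $t_2\leq\beta^A$. One of them is displaced by more than $4/3$, a contradiction.
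\end{proof}

The caps which confine the tokens in \cite[Theorem 1.2]{GKPR24} have diameter at most $2\arccos\frac78<\frac43$. Hence, already for polynomially many tokens, no window containing a normalized level bounded away from $0$ and $1$ implies the conclusion of that theorem.

We close with a question about the factor left open by Corollary~\ref{cor:life}. A mass $\eta$ spread uniformly along an arc carries a tension of order $\eta^2\beta^{-3/2}$, which suggests the following.

\begin{problem}
Is $T_*(\beta,\eta)$ comparable to $\beta^{3/2}\eta^{-2}$ in the range of Corollary~\ref{cor:life}? Can every path in Theorem~\ref{thm:main} be followed within a time of this order?
\end{problem}

\appendix
\section{Toolkit}

\subsection{Proof of Lemma~\ref{lem:contract}}\label{app:contract}

Write $Z=Z[\mu]$. The velocity is $\beta^{-1}\nabla Z$ if $\iota=0$ and $\beta^{-1}\nabla\log Z$ if $\iota=1$. For a unit tangent vector $u$ at $x$,
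\[
\beta^{-1}\operatorname{Hess}Z(u,u)=\int e^{-\beta\|x-y\|^2/2}\big(\beta\langle u,y\rangle^2-\langle x,y\rangle\big)\mu(\mathrm dy),
\]
and $\langle u,y\rangle^2\leq\|x-y\|^2$. The integrand is always at most $2$. For large $\beta$, it is at most $-\frac12$ when $\|x-y\|\leq0.6/\sqrt\beta$, and at most $m/8$ when $\dist(x,y)\geq D/2$.

Suppose $\Delta(t)\leq0.6/\sqrt\beta$, and let $x$ lie on the geodesic between two tokens of $\nu$. Since small balls are convex, $x$ is within $\Delta(t)$ of every token of $\nu$. Hence
\[
\beta^{-1}\operatorname{Hess}Z(u,u)\leq-\frac m2+\frac m8+\frac m8=-\frac m4 .
\]
The same bound holds for $\log Z$, because $\operatorname{Hess}\log Z\leq Z^{-1}\operatorname{Hess}Z$ and $Z\leq1$. By the first variation formula, the distance $r$ between the two tokens satisfies $\dot r\leq-mr/4$. In particular the assumption on $\Delta(t)$ persists. \qed

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

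Let $x,x'$ be chain particles with $g=\vartheta(x')-\vartheta(x)>0$. Their projections onto $\Pi$ have norm $1+O(\beta^{-40})$, and $\langle x,x'\rangle=\cos g+O(\beta^{-40})$. Therefore
\[
K(x,x')=\big(1+O(\beta^{-39})\big)K(g),\qquad\mathrm d\vartheta_x\big(K(x,x')\proj_xx'\big)=\big(1+O(\beta^{-39})\big)f(g).
\]
Exchanging $x$ and $x'$ changes the sign in the second formula.

Moving all beads of a cluster to its core changes $F$ and $Z$ by $O(e^{-c\beta})$. The total mass of all beads is at most $e^{-49h}$, so clusters $i$ and $j$ have masses $m_-+O(e^{-49h})$ and $m_++O(e^{-49h})$. The other clusters contribute $O(e^{-c\beta})$ at any chain particle, and so does the interaction between clusters $i$ and $j$. All these terms $O(e^{-c\beta})$ are $o(a^2\beta^{-10}\widehat Q)$.

\emph{Beads.} At the $p$-th free bead, \eqref{eq:product}, \eqref{eq:idle} and $Q\leq\beta^{-28}$ give $Z[\mu]=a(1+O(\beta^{-27}))$. Its two neighbors contribute
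\[
a\big(Q_p-Q_{p-1}+O(\beta^{-39}Q)\big)
\]
to $\mathrm d\vartheta(F[\mu])$. By \eqref{eq:product}, the other chain particles contribute $O(aN\beta Q^2)=O(a\beta^{-26}Q)$. The waiting ropes contribute $O(ae^{-49h})$. Dividing by $Z[\mu]^\iota$, we get
\[
\mathrm d\vartheta(v[\mu])=U\big(Q_p-Q_{p-1}+o(\beta^{-10}\widehat Q)\big).
\]

\emph{Cores.} At $z_i$ we have $Z[\mu]=m_-(1+O(e^{-49h}))$. By \eqref{eq:product}, the free beads contribute $\frac{a^2}{m_-}(Q_0+O(\beta^{-26}Q))$ to $\mathrm d\vartheta(F[\mu])$. Define
\[
\zeta_-=-\frac{\mathrm d\vartheta(F[\rho](z_i))}{Z[\mu](z_i)^\iota}.
\]
Then
\[
\mathrm d\vartheta(v[\mu])=\frac{a^2}{w_-}\big(Q_0+o(\beta^{-10}\widehat Q)\big)-\zeta_- .
\]
The bound \eqref{eq:zeta} is clear, and $|\zeta_-|\leq ae^{-40h}$ by \eqref{eq:idle}. The core $z_j$ is symmetric.

Finally, define $u_0,\dots,u_{R+1}$ by the identities \eqref{eq:chain}. They are $o(1)$ by the above, and they are continuous because $\widehat Q>0$. \qed

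\begin{thebibliography}{CRMB24}

\bibitem[AL24]{AL24} A. Agrachev and C. Letrouit. Generic controllability of equivariant systems and applications to particle systems and neural networks. arXiv:2404.08289, 2024.

\bibitem[BHT09]{BHT09} V. D. Blondel, J. M. Hendrickx and J. N. Tsitsiklis. On Krause's multi-agent consensus model with state-dependent connectivity. \emph{IEEE Trans. Automat. Control} 54, 2009.

\bibitem[BPA24]{BPA24} G. Bruno, F. Pasqualotto and A. Agazzi. Emergence of meta-stable clustering in mean-field transformer models. arXiv:2410.23228, 2024.

\bibitem[BPA25]{BPA25} G. Bruno, F. Pasqualotto and A. Agazzi. A multiscale analysis of mean-field transformers in the moderate interaction regime. arXiv:2509.25040, 2025.

\bibitem[CP89]{CP89} J. Carr and R. L. Pego. Metastable patterns in solutions of $u_t=\varepsilon^2u_{xx}-f(u)$. \emph{Comm. Pure Appl. Math.} 42, 1989.

\bibitem[CRMB24]{CRMB24} C. Criscitiello, Q. Rebjock, A. D. McRae and N. Boumal. Synchronization on circles and spheres with nonlinear interactions. arXiv:2405.18273, 2024.

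\bibitem[GKPR24]{GKPR24} B. Geshkovski, H. Koubbi, Y. Polyanskiy and P. Rigollet. Dynamic metastability in the self-attention model. arXiv:2410.06833, 2024.

\bibitem[GLPR25]{GLPR25} B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. A mathematical perspective on Transformers. \emph{Bull. Amer. Math. Soc.} 62, 2025.

\bibitem[GRR24]{GRR24} B. Geshkovski, P. Rigollet and D. Ruiz-Balet. Measure-to-measure interpolation using Transformers. arXiv:2411.04551, 2024.

\bibitem[Gui84]{Gui84} A. Guichardet. On rotation and vibration motions of molecules. \emph{Ann. Inst. H. Poincar\'e Phys. Th\'eor.} 40, 1984.

\bibitem[HEHC26]{HEHC26} M. Z. Haider, A. Eldesoukey, A. Halder and Y. Chen. Mean-field token steering. arXiv:2611.19163, 2026.

\bibitem[IKIH26]{IKIH26} M. Imaizumi, M. Koyama, N. Isobe and K. Hayashi. Anti mode-collapse in mean-field Transformer via auxiliary variables. arXiv:2605.30229, 2026.

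\bibitem[Mer90]{Mer90} F. Merle. Construction of solutions with exactly $k$ blow-up points for the Schr\"odinger equation with critical nonlinearity. \emph{Comm. Math. Phys.} 129, 1990.

\bibitem[Mon02]{Mon02} R. Montgomery. \emph{A Tour of Subriemannian Geometries, Their Geodesics and Applications}. American Mathematical Society, 2002.

\bibitem[MTG18]{MTG18} J. Markdahl, J. Thunberg and J. Gon\c{c}alves. Almost global consensus on the $n$-sphere. \emph{IEEE Trans. Automat. Control} 63, 2018.

\bibitem[OR07]{OR07} F. Otto and M. G. Reznikoff. Slow motion of gradient flows. \emph{J. Differential Equations} 237, 2007.

\bibitem[Pin26]{Pin26} Rate, class, and a pinned token: an exact stability threshold in the attention flow. Preprint, arXiv:2612.46267.

\bibitem[PRY25]{PRY25} Y. Polyanskiy, P. Rigollet and A. Yao. Synchronization of mean-field models on the circle. arXiv:2507.22857, 2025.

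\bibitem[PTB24]{PTB24} A. Petrov, P. H. S. Torr and A. Bibi. Prompting a pretrained Transformer can be a universal approximator. \emph{ICML}, 2024.

\bibitem[Rig25]{Rig25} P. Rigollet. The mean-field dynamics of Transformers. arXiv:2512.01868, 2025.

\bibitem[SABP22]{SABP22} M. E. Sander, P. Ablin, M. Blondel and G. Peyr\'e. Sinkformers: Transformers with doubly stochastic attention. \emph{AISTATS}, 2022.

\bibitem[V+17]{V17} A. Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.

\bibitem[WH14]{WH15} E. Wedin and P. Hegarty. A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann--Krause bounded confidence dynamics. arXiv:1406.0769, 2014.

\end{thebibliography}

\end{document}
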